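\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\atom}[1]{\mathit{atom}(#1)}

\begin{document}
\begin{frontmatter}

\title{On the Tractability Threshold of Minimal Model Checking\\
for Random CNF Theories with Added Facts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Angiulli, Ben-Eliyahu-Zohary, Fassetti and Palopoli extended polynomial-time
model minimization from head-cycle-free (HCF) to head-elementary-set-free (HEF)
CNF theories. We determine how much room for improvement this leaves on random
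positive $k$-CNF theories with $n$ atoms, for fixed $k\ge3$. Let $1+\eps\le2$ be
the asymptotic mean out-degree of the dependency graph. The HCF property is
lost by $\eps=n^{-1/3}\ln n$, whereas the HEF property has threshold
$\eps=n^{-1/4}$. As soon as $\eps^4n\to\infty$, almost every theory has a model
whose minimality, under suitable added facts, expresses the unsatisfiability of
any 3-CNF on $\lfloor(\eps^4n)^{1/7}\rfloor$ variables. We prove two lower
bounds for $\eps=n^{-\gamma}$, with $\gamma<1/4$ rational. Unless
$\rm NP=RP$, no polynomial-time algorithm checks minimality, for all models and
all added facts, on a fraction of the theories that stays bounded away from
zero. Unless $\rm P=NP$, no tractable class closed under renaming, clause
deletion and projection improves on the exponent in the probability
$\exp(-n^{1-4\gamma+o(1)})$ of being HEF. Finally, we show that without added
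facts the incomplete algorithm IGEA of the same authors almost always succeeds
for small constant $\eps>0$, where every class with these closure properties
that guarantees its success has vanishing probability.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Testing whether a model is minimal is a basic step in circumscription,
disjunctive databases and answer set solving. The test is coNP-complete
\cite{Cad92}, and so one looks for large classes of theories on which it is
easy.

The best known such class consists of the \emph{head-cycle-free} (HCF) theories
\cite{BD94,BP97}. Gebser, Lee and Lierler \cite{GLL11} introduced the weaker
condition of being \emph{head-elementary-set-free} (HEF). Angiulli,
Ben-Eliyahu-Zohary, Fassetti and Palopoli \cite{ABFP} then showed that their
\emph{Generalized Elimination Algorithm} (GEA) minimizes any model of an HEF
theory in polynomial time. Since recognizing HEF theories is coNP-complete
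\cite{FP10}, they also gave an incomplete variant, the IGEA, which accepts any
positive theory and reports whether it has succeeded. They closed with three
questions. How often are theories HEF? How often does the IGEA succeed on generic
theories? Can a condition in the style of HCF and HEF describe, or approach from
below, the theories on which it succeeds? Later work has produced a recognizable
class between HCF and HEF \cite{JWX15} and algorithms that decompose a theory
along its dependency graph \cite{ABFP22}. We know of no earlier result that
locates HCF or HEF on random theories.

For satisfiability, Franco \cite{Fra97} and Franco and Van Gelder \cite{FV03}
compared tractable classes by the density at which a random formula leaves them.
We adopt their measure. Those works treat particular classes one at a time,
whereas our lower bounds apply to all polynomial-time algorithms that tolerate
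added facts, and to all classes with the closure properties of HEF.

Our central result is that, in these two senses, HEF already reaches the
tractability frontier. Write $1+\eps$ for the mean out-degree of the dependency
graph of a random positive $k$-CNF theory on $n$ atoms, with $k\ge3$. The theory
is no longer HCF when $\eps=n^{-1/3}\ln n$, but it remains HEF until $\eps$ has
order $n^{-1/4}$. Beyond that order it can be made to simulate arbitrary 3-CNFs
of growing size by choosing a model and adding facts.

The proofs draw on several known ideas. Subdivisions of complete graphs in
sparse random graphs go back to \cite{AKS79}. The strong components of nearly
critical random digraphs are described in \cite{LS09}, and Coulson \cite{Cou19}
uses Janson's inequality to find long cycles in them. We need subdivisions with
prescribed path lengths and prescribed kinds of clauses at the branch points. We
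also use the saturation technique of Eiter and Gottlob \cite{EG95}, and the
second-moment comparison of planted and unplanted instances, as in \cite{JP00}.
Kazda \cite{Kaz11} proved a result of a similar flavor for dense structures:
homomorphism extension into a random digraph is almost surely NP-complete.

Section~\ref{s:prob} gives the definitions and summarizes the results.
Section~\ref{s:net} presents the embedding lemma on which they rest.
Section~\ref{s:hef} locates HCF and HEF, Section~\ref{s:hard} proves the lower
bounds, and Section~\ref{s:igea} treats the IGEA. Section~\ref{s:concl}
concludes. Four probabilistic lemmas are proved in the Appendix.

\section{Our problems and the random model}\label{s:prob}

\subsection{Preliminary definitions}

A \emph{clause} $H\leftarrow B$ has disjoint sets of atoms as its \emph{head}
$H$ and \emph{body} $B$. All heads in this paper are non-empty, that is, all
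theories are \emph{positive}. A set $\M$ of atoms is a \emph{model} of a theory
$\Pi$ if it meets the head of every clause whose body it contains. It is
\emph{minimal} if it has no proper subset that is a model. We write $\atom{\Pi}$
for the atoms of $\Pi$, and $\Pi+S$ for $\Pi$ together with the \emph{facts}
$s\leftarrow$, $s\in S$. The \emph{projection} $\Pi_X$ consists of the clauses
$H\cap X\leftarrow B\cap X$ with $H\leftarrow B$ in $\Pi$ and
$H\cap X\ne\emptyset$.

The \emph{dependency graph} $\G(\Pi)$ has an arc from each body atom of a clause
to each head atom of that clause. A non-empty set $Y\subseteq\atom{\Pi}$ is
\emph{elementary} if for every non-empty $Z\subsetneq Y$ some clause satisfies
$\emptyset\ne H\cap Y\subseteq Z$ and
$\emptyset\ne B\cap Y\subseteq Y\setminus Z$. A theory is \emph{HCF} if no
strong component of $\G(\Pi)$ contains two atoms of one head, and \emph{HEF} if
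no elementary set does.

A \emph{trail} of length $\ell$ is a sequence $x_0,c_1,x_1,\dots,c_\ell,x_\ell$
in which the clauses are distinct and $c_i$ has $x_{i-1}$ in its body and $x_i$
in its head. A shortest path of $\G(\Pi)$, or a shortest cycle through a given
atom, yields a trail, since a clause used twice would provide a shortcut.

\begin{definition}[Random theory]
Fix $k\ge3$. The theory $\R=\R(n,\lambda)$ contains each clause with exactly $k$
atoms from $[n]=\{1,\dots,n\}$ independently with probability
\[
 p=\frac{\lambda\,(k-2)!}{2^{k-2}\,n^{k-1}} .
\]
\end{definition}

At most $\lambda/(np)$ clauses have a given atom in the body and another given
atom in the head, and $\lambda$ is the asymptotic mean out-degree of $\G(\R)$.
For $k=3$ there are about $7\lambda n/12$ clauses. Unless stated otherwise,
\[
 \lambda=1+\eps,\qquad n^{-1/3}\le\eps\le1 .
\]
Implicit constants depend only on $k$ and on other parameters declared fixed,
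and \emph{whp} means with probability tending to $1$ as $n\to\infty$.

We use three standard inequalities for independently chosen clauses. By
\emph{Harris' inequality}, decreasing events are positively correlated. By the
\emph{BK inequality} \cite{BK85}, the probability that two increasing events are
witnessed by disjoint sets of clauses is at most the product of their
probabilities. Finally, let $X$ count the members of an indexed family of clause
sets that are contained in $\R$, let $\mu=\Ex X$, and let
$\Delta=\sum p^{|A\cup A'|}$, summed over ordered pairs of intersecting members,
equal ones included. Then $\operatorname{Var}X\le\Delta$, and \emph{Janson's
inequality} states that $\Pr[X=0]\le\exp(-\mu^2/(2\Delta))$. See
\cite[Ch.~2]{JLR00} for the first and the last.

\subsection{Problems}

The GEA, with the operator $\xi_{\rm HEF}$, takes an HEF theory and a model $\M$
and computes a minimal model contained in $\M$ in polynomial time
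\cite[Theorem~4.5]{ABFP}. In particular it solves the \emph{Minimal Model
Checking Problem} (MMCP), which asks whether $\M$ is minimal. Two features of
this result tell us what to require of an improvement.

First, adding facts to an HEF theory leaves it HEF, as is immediate from the
definition. The guarantee therefore belongs to the rules of a knowledge base,
whatever data accompany them.

\begin{definition}[Handling a theory]
An algorithm \emph{handles} $\Pi$ if, for every model $\M$ of $\Pi$ and every
$S\subseteq\M$, it correctly decides on input $(\Pi,S,\M)$ whether $\M$ is a
minimal model of $\Pi+S$.
\end{definition}

Thus the GEA handles every HEF theory. An algorithm need not recognize the
theories that it handles, and it may give wrong answers on the others.

Second, HCF and HEF are defined by forbidden configurations.

\begin{definition}[Hereditary class]
A class of theories is \emph{hereditary} if it is closed under renaming atoms
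injectively, deleting clauses and taking projections.
\end{definition}

HCF is clearly hereditary, and so is HEF \cite[Lemma~4.3]{ABFP}. We ask whether
a polynomial-time algorithm can handle, or a hereditary class with tractable
MMCP can contain, substantially denser random theories than HEF does.

\subsection{Contributions and road map of the proofs}

Table~\ref{t:res} summarizes the answers. They concern a random theory together
with a worst-case model and worst-case facts, or together with its projections.
They do not say that finding one minimal model of $\R$ itself is hard.
Section~\ref{s:igea} shows that near $\lambda=1$ it is not.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
\it Event & $1/4<\gamma<1/3$ & $0\le\gamma<1/4$\\
\hline\hline
$\R$ is HCF & \multicolumn{2}{c|}{at most $\exp(-n^{1-3\gamma-o(1)})$}\\
\hline
$\R$ is HEF & $1-o(1)$ & $\exp(-n^{1-4\gamma+o(1)})$\\
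\hline
$\R$ is in a given hereditary class & $1-o(1)$ &
 below $\exp(-n^{1-4\gamma-\delta})$\\
with tractable MMCP & for HEF & infinitely often, if $\rm P\ne NP$\\
\hline
$\R$ is handled by a given & $1-o(1)$ & limit inferior $0$,\\
polynomial-time algorithm & for the GEA & if $\rm NP\ne RP$\\
\hline
\end{tabular}
\caption{Probabilities at $\eps=n^{-\gamma}$, for rational $\gamma$ and any
fixed $\delta>0$.}
\label{t:res}
\end{table}

The exponents have a simple informal explanation. A given atom starts a long
path, or ends one, with probability of order $\eps$. A clause $a,b\leftarrow c$
violates HCF once it is tied to the giant strong component by three long paths,
one entering $c$ and two leaving $a$ and $b$. To violate HEF, both $a$ and $b$
must be entered through \emph{other} clauses, which takes four paths. This gives
$\eps^3n$ and $\eps^4n$ offending clauses, respectively. The lower bounds match
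because a hard theory can be assembled from pieces none of which needs more than
four paths.

\section{Networks in random theories}\label{s:net}

We now make these pieces precise.

\begin{definition}[Network]
A \emph{junction} is one of the following:
\begin{itemize}
\item[(a)] a single atom, with three \emph{ports};
\item[(b)] a clause on three atoms, with one port at each atom;
\item[(c)] a clause $a,b\leftarrow$, with two ports at each atom.
\end{itemize}
A \emph{cable} of length $L\ge3$ from $x$ to $y\ne x$ consists of the clauses
$u_1\leftarrow x$, $u_2\leftarrow u_1$, \dots, $y\leftarrow u_{L-1}$, where the
$u_i$ are new atoms. It occupies one port at $x$ and one at $y$. A
\emph{network} is a theory formed by junctions on disjoint atoms and by cables
of a common length, such that every junction has a cable and no port is occupied
twice. Its \emph{valence} is $4$ if it has a junction of kind (c), and $3$
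otherwise.
\end{definition}

In a network $T$ with $t$ junctions, each atom lies in at most three clauses,
two clauses share at most one atom, and $|T|\le3tL$.

\begin{example}[The fork and the ring]\label{e:two}
The \emph{fork} has the junction $a,b\leftarrow c$, a single-atom junction $o$,
and cables from $a$ to $o$, from $b$ to $o$ and from $o$ to $c$. It has valence
$3$ and is not HCF. The \emph{ring} has the junction $a,b\leftarrow$ and cables
from $a$ to $b$ and from $b$ to $a$. It has valence $4$. The set of all its
atoms is elementary, so it is not HEF.
\end{example}

\begin{definition}[Placement]
Pad each clause of a network $T$ to size $k$ with private \emph{slots}. A
\emph{placement} of $F\subseteq T$ maps the atoms and slots of $F$ injectively
to $[n]$ and assigns each slot to the head or to the body. Each clause of $F$
then has a $k$-atom clause as its \emph{image}. The placement \emph{occurs} in
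$\Pi$ if all the images belong to $\Pi$.
\end{definition}

If a placement of $T$ occurs in $\Pi$, then every hereditary class containing
$\Pi$ contains $T$: keep only the images, project the slots away, and rename.

\begin{lemma}[Embedding]\label{l:embed}
There is a constant $\eta_0>0$, depending only on $k$, such that the following
holds. Let $T$ be a network with $t$ junctions, valence $r$ and cable length
$L$, where $20\ln n\le\eps L\le40\ln n$, and suppose that
\[
 \eta:=t^2\left(\frac{\ln^2n}{\eps^3n}+\frac1{\eps^rn}\right)\le\eta_0 .
\]
Let $X$ be the number of placements of $T$ occurring in $\R$, and let
$\mu=\Ex X$. Then $\operatorname{Var}X=O(\eta\mu^2)$ and
$\Pr[X=0]\le\exp(-\Omega(1/\eta))$.
\end{lemma}

From now on all cables have a length in this range.

\section{HCF and HEF random theories}\label{s:hef}

Lemma~\ref{l:embed} tells us when the two properties fail. To show that HEF
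holds until then, we reduce it to a condition on cycles and count the atoms that
lie on cycles.

\begin{lemma}\label{l:crit}
If $\Pi$ is not HEF, then some clause $c$ of $\Pi$ has two head atoms in the
same strong component of $\G(\Pi\setminus\{c\})$.
\end{lemma}
\begin{proof}
By \cite[Theorem~3]{FP10}, there is a set $Y$ that contains two head atoms of a
clause $c$ and is elementary for the single-head clauses of $\Pi_Y$. These
clauses give an arc from $Y\setminus Z$ to $Z$ for every non-empty
$Z\subsetneq Y$, so they connect $Y$ strongly. None of them is the projection of
$c$.
\end{proof}

\begin{lemma}\label{l:cycles}
The expected number of atoms on cycles of $\G(\R)$ is $O(\eps^2n)$.
\end{lemma}

\begin{theorem}\label{t:hef}
\begin{enumerate}
\item[(i)] If $\eps^3n/\ln^2n\to\infty$, then $\R$ is HCF with probability at
most $\exp(-\Omega(\eps^3n/\ln^2n))$.
\item[(ii)] If $\eps^4n\to0$, then whp $\R$ is HEF.
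\item[(iii)] If $\eps^4n\to\infty$, then whp $\R$ is not HEF, and
\[
 \exp(-O(\eps^4n\ln n))\le\Pr[\R\text{ is HEF}]
 \le\exp(-\Omega(\eps^4n/\ln^2n)).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{l:embed} applied to the fork gives (i). For the ring,
$\eps^4n\to\infty$ implies $\eta\to0$, and $\eta\le2\ln^2n/(\eps^4n)$. This
gives all of (iii) except the lower bound.

Call $c\in\R$ \emph{tied} if two of its head atoms lie on cycles of
$\G(\R\setminus\{c\})$. By Lemma~\ref{l:crit}, deleting all tied clauses leaves
an HEF theory. Let $J$ be the number of tied clauses and $Z$ the number of atoms
on cycles of $\G(\R)$. Deleting a clause does not increase $Z$. Hence, for any
$z>0$,
\begin{align*}
 \Ex[J\,\mathbf 1_{Z\le z}]
 &\le\frac p{1-p}\sum_c\Pr\left[\begin{array}{l}c\notin\R,\ Z\le z,\text{ and
 two head atoms}\\ \text{of $c$ lie on cycles of }\G(\R)\end{array}\right]\\
 &\le2p\,z^2(2n)^{k-2}=O(z^2/n).
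\end{align*}
Lemma~\ref{l:cycles} now gives $\Pr[J>0]=O(\eps^2n/z+z^2/n)$. For
$z=(\eps n)^{2/3}$ this is $O((\eps^4n)^{1/3})$, which proves (ii).

If instead $z$ is a large constant times $\eps^2n$, Markov's inequality gives
$\Pr[J\le u]\ge1/2$ for some $u=O(\eps^4n)$. So with probability at least $1/2$,
$\R$ is an HEF theory plus at most $u$ clauses. Adding a clause multiplies the
probability of a theory by $p/(1-p)$, and there are $O(n/p)$ possible clauses.
Therefore $1/2\le\Pr[\R\text{ is HEF}]\sum_{i\le u}(O(n))^i$, and the lower
bound in (iii) follows.
\end{proof}

Since HEF is preserved by deleting clauses, (ii) extends to all smaller
$\lambda$.

\section{Minimal model checking above the HEF threshold}\label{s:hard}

The lower bounds are obtained in three steps:
\begin{enumerate}
\item we build one network that encodes all 3-CNFs on $m$ variables;
\item we show that, inside $\R$, a model and a set of facts can isolate this
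network from all other clauses;
\item we turn the construction into reductions from 3-SAT.
\end{enumerate}

\subsection{A network for 3-SAT}

For $m\ge3$, let $D_m$ be the set of disjunctions of three literals on distinct
variables among $v_1,\dots,v_m$. We regard a 3-CNF as a subset
$\varphi\subseteq D_m$. The network $T_m$ is built as follows.
\begin{itemize}
\item For each $i$ there is a junction $a_i,b_i\leftarrow$, where $a_i$
represents $v_i$ and $b_i$ represents $\neg v_i$. For each $d\in D_m$ there is a
single-atom junction $s_d$. The atoms $a_i$, $b_i$ and $s_d$ are the
\emph{inputs}.
\item For each $d$, three junctions of the form $z\leftarrow x,y$ compute the
conjunction of $s_d$ with the three atoms representing the negations of the
literals of $d$.
\item A binary tree of single-atom junctions computes the disjunction $w$ of all
these conjunctions.
\item Further binary trees of single-atom junctions carry each $a_i$ and $b_i$
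to the conjunctions that use it, and carry $w$ back to every input.
\end{itemize}
All connections are cables, and every input has one incoming and one outgoing
cable. There are $O(m^3)$ junctions. Put $S_\varphi=\{s_d:d\in\varphi\}$.

\begin{lemma}\label{l:sat}
A 3-CNF $\varphi\subseteq D_m$ is satisfiable if and only if $T_m$ has a model
$N$ with $S_\varphi\subseteq N\subsetneq\atom{T_m}$.
\end{lemma}
\begin{proof}
Given a satisfying assignment, take $S_\varphi$ and the atoms representing its
true literals, and close this set under the single-head clauses. Every
conjunction lacks one of its four inputs, so $w$ is never derived. The result is
a model without $w$.

Now let $\varphi$ be unsatisfiable and let $N\supseteq S_\varphi$ be a model.
Then $N$ contains the atoms representing some assignment, and that assignment
falsifies some $d\in\varphi$. So $N$ contains $w$, hence all inputs, and hence
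all atoms.
\end{proof}

\subsection{On the existence of a universal model}

Choose a placement $A$ of a network $T$ uniformly at random and independently of
$\R$. Let $\R^*$ be $\R$ together with the images of the clauses of $T$, and
identify $\atom{T}$ with its image $Y\subseteq[n]$.

\begin{lemma}[Planting]\label{l:plant}
Under the hypotheses of Lemma~\ref{l:embed}:
\begin{enumerate}
\item[(i)] The distributions of $\R^*$ and $\R$ are at total variation distance
$O(\eta^{1/2})$.
\item[(ii)] From $\R$ and $A$ one can compute in polynomial time a set
$S\subseteq[n]\setminus Y$ that has the following property with probability
$1-O(\eta^{1/3})$. For every $N\subseteq Y$, the set $S\cup N$ is a model of
$\R^*$ if and only if $N$ is a model of $T$.
\end{enumerate}
\end{lemma}

\begin{definition}[Universal theory]
A theory $\Pi$ is \emph{$m$-universal} if there are a model $\M$, a set
$S\subseteq\M$ and atoms $s_d\in\M$, $d\in D_m$, such that every
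$\varphi\subseteq D_m$ is unsatisfiable exactly when $\M$ is a minimal model of
$\Pi+(S\cup S_\varphi)$.
\end{definition}

The next result needs no complexity assumption. Together with
Theorem~\ref{t:hef}(ii), it shows that universality begins at the order of
$\eps$ at which HEF ends.

\begin{theorem}\label{t:univ}
If $\eps^4n\to\infty$, then whp $\R$ is $m$-universal for
$m=\lfloor(\eps^4n)^{1/7}\rfloor$.
\end{theorem}
\begin{proof}
For $T=T_m$ we have
\[
 \eta=O\Big(\frac{m^6(1+\eps\ln^2n)}{\eps^4n}\Big)
 =O\big((\eps^4n)^{-1/7}+n^{-1/7}\ln^2n\big)\to0 .
\]
By Lemmas~\ref{l:sat} and~\ref{l:plant}(ii), whp $\R^*$ is $m$-universal, with
$\M=S\cup Y$. By Lemma~\ref{l:plant}(i), the same holds for $\R$.
\end{proof}

\subsection{Lower bounds for algorithms and for classes}

\begin{theorem}\label{t:alg}
Suppose that a polynomial-time algorithm handles $\R$ with probability at least
a positive constant, for all large $n$.
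\begin{enumerate}
\item[(i)] If $\eps=\alpha n^{-\gamma}$ for fixed rationals $0<\alpha\le1$ and
$0\le\gamma<1/4$, then $\rm NP=RP$.
\item[(ii)] If $\eps=n^{-1/4}\ln^2n$, then 3-SAT on $m$ variables has a
randomized algorithm with running time $2^{O(m^{7/8})}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\varphi\subseteq D_m$, with $m$ large. In case (i) take $n=m^b$, for a
fixed integer $b>6/(1-4\gamma)$. In case (ii) take
$n=\lceil\exp(m^{7/8})\rceil$. In both cases $\eta\to0$ for $T_m$. Sample $\R$
and $A$, which can be done with negligible error in time polynomial in $n$.
Compute $S$ by Lemma~\ref{l:plant} and put $\M=S\cup Y$.

Start with $N=S_\varphi$ and examine each $y\in Y$ once. Add $y$ to $N$ if the
algorithm answers that $\M$ is not a minimal model of $\R^*+(S\cup N\cup\{y\})$.
Accept if the final $N$ is a model of $T_m$ different from $Y$. By
Lemma~\ref{l:sat}, an unsatisfiable $\varphi$ is never accepted.

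Let $\varphi$ be satisfiable. By Lemma~\ref{l:plant}, with probability bounded
away from zero the algorithm handles $\R^*$ and $S$ has the stated property.
Then $y$ is added exactly when $N\cup\{y\}$ is contained in a model of $T_m$
properly included in $Y$. The initial $N$ is contained in such a model by
Lemma~\ref{l:sat}, so the final $N$ is contained in one too, say $N'$. Every
$y\in N'$ was added when it was examined. Thus $N=N'$ and $\varphi$ is accepted.
A constant number of repetitions raises the acceptance probability to $1/2$, and
the total time is polynomial in $n$.
\end{proof}

The theorem also applies to model minimization, since minimizing $\M$ reveals
whether it is minimal. For hereditary classes the reduction is deterministic,
and it works down to probabilities close to that of HEF.

\begin{theorem}\label{t:class}
Let $\eps=\alpha n^{-\gamma}$ as in Theorem~\ref{t:alg}(i), fix $\delta>0$, and
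let $\C$ be a hereditary class such that
\[
 \Pr[\R\in\C]\ge\exp(-n^{1-4\gamma-\delta})\qquad\text{for all large }n .
\]
Then the MMCP restricted to $\C$ is coNP-hard.
\end{theorem}
\begin{proof}
Decreasing $\delta$ preserves the hypothesis, so assume $\delta<1-4\gamma$. Put
$n=m^b$ for a fixed integer $b>6/\delta$. For $T_m$ we have
$1/\eta=\Omega(n^{1-4\gamma}/(m^6\ln^2n))$, which grows faster than
$n^{1-4\gamma-\delta}$. By Lemma~\ref{l:embed}, $\Pr[X=0]<\Pr[\R\in\C]$ for all
large $m$. So a placement of $T_m$ occurs in some member of $\C$, and therefore
$T_m\in\C$.

Given $\varphi\subseteq D_m$, put $Y_\varphi=\atom{T_m}\setminus S_\varphi$. The
theory $(T_m)_{Y_\varphi}$ belongs to $\C$ and is computable in polynomial time.
Every clause of $T_m$ with some $s_d$ in its head is single-head. Hence
$N\subseteq Y_\varphi$ is a model of the projection exactly when
$N\cup S_\varphi$ is a model of $T_m$. By Lemma~\ref{l:sat}, $Y_\varphi$ is a
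minimal model of the projection exactly when $\varphi$ is unsatisfiable.
\end{proof}

The class $\C$ need not be decidable. The exponent $1-4\gamma$ is best possible
unless $\rm P=NP$, because HEF has probability at least
$\exp(-O(n^{1-4\gamma}\ln n))$.

\section{Beyond hereditary classes}\label{s:igea}

The IGEA receives only a theory. It starts from the model $\M_0$ formed by all
head atoms and proceeds as the GEA does with $\xi_{\rm HEF}$. It reports failure
if removing the set proposed by the operator does not leave a model
\cite[Section~5]{ABFP}. The operator leaves some choices open, so a theory may
admit several runs.

The choice of $\M_0$ already thins the dependency graph. Let $\R'$ consist of
the clauses of $\R$ whose bodies are contained in $\M_0$.

\begin{lemma}\label{l:thin}
If $\lambda>0$ is fixed and
\begin{equation}\label{e:lambda}
 \lambda\Big(1-\tfrac12e^{-2\lambda/(k-1)}\Big)^{k-2}<1,
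\end{equation}
then whp $\R'$ is HEF.
\end{lemma}

Condition~\eqref{e:lambda} holds at $\lambda=1$, and hence on an interval beyond
$1$, for every $k\ge3$. For $k=3$ it holds for all $\lambda\le1.18$.

\begin{theorem}\label{t:igea}
Fix $\lambda\in(1,2]$ satisfying~\eqref{e:lambda}. Then whp every run of the
IGEA on $\R$ succeeds. On the other hand, if $\C$ is a hereditary class all of
whose members admit a successful run, then
$\Pr[\R\in\C]\le\exp(-\Omega(n/\ln^2n))$.
\end{theorem}
\begin{proof}
The clauses outside $\R'$ are true in every subset of $\M_0$. They affect
neither the steady sets nor the simplified theories from which $\xi_{\rm HEF}$
computes its output. So a run of the IGEA on $\R$ is a run of the GEA on
$(\R',\M_0)$. By Lemma~\ref{l:thin}, whp $\R'$ is HEF, and then the run
succeeds.

The IGEA has only one run on the ring of Example~\ref{e:two}. The steady set,
that is, the least model of the single-head clauses, is empty and is not a
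model. Those clauses form a directed cycle through all the atoms, so
$\xi_{\rm HEF}$ proposes to remove all the atoms, and the run fails. Hence $\C$
contains no ring, and Lemma~\ref{l:embed} gives the bound.
\end{proof}

\section{Conclusions}\label{s:concl}

On random positive $k$-CNF theories, HCF is lost by $\eps=n^{-1/3}\ln n$ and HEF
has threshold $\eps=n^{-1/4}$. The exponent $1/4$ cannot be lowered by a
hereditary class with tractable minimal model checking unless $\rm P=NP$, nor by
a polynomial-time algorithm that tolerates added facts unless $\rm NP=RP$.
Theorem~\ref{t:igea} also answers the third question of \cite{ABFP} for
hereditary conditions, unconditionally: in this random model, none of them comes
close from below to the theories on which the IGEA succeeds.

We have not determined the limiting probability of HEF when $\eps^4n$ tends to a
positive constant, nor the density at which the IGEA starts to fail.
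Condition~\eqref{e:lambda} is only sufficient.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:embed}]
It suffices to prove $\Delta=O(\eta\mu^2)$. For $F\subseteq T$, let $s(F)$ be
its number of slots and $v(F)$ its number of atoms and slots. Write $s=s(T)$ and
$v=v(T)$. Since $v\le3ktL$, both $v^2$ and $(tL)^2$ are $O(\eta n)$. For small
$\eta_0$ we therefore have $v^2\le n/2$ and $tL\le\sqrt n$, and $n\ge1/\eta_0$
is large. In particular
\[
 \mu=n(n-1)\cdots(n-v+1)\,2^sp^{|T|}\ge\tfrac12n^v2^sp^{|T|}.
\]

\emph{Step 1: reduction to connected overlaps.} Fix a placement $A$ of $T$,
viewed as its set of images. Let $N(F)$ be the number of placements of $F$ whose
images all lie in $A$, and put
\[
 \omega(F)=\frac{N(F)}{n^{v(F)}\,2^{s(F)}\,p^{|F|}} .
\]
At most $N(F)n^{v-v(F)}2^{s-s(F)}$ placements of $T$ send exactly the clauses of
$F$ into $A$. Hence
\[
 \sum_{A':\,A'\cap A\ne\emptyset}p^{|A'\setminus A|}
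 \le2\mu\sum_{F\ne\emptyset}\omega(F).
\]
Call two clauses adjacent if they share an atom. The weight $\omega(F)$ is at
most the product of the weights of the connected components of $F$. So the last
sum is at most $e^W-1$, where $W$ is the total weight of the non-empty connected
sets. It remains to prove $W=O(\eta)$, uniformly in $A$.

\emph{Step 2: the denominator.} Let $F$ be connected, with $f$ clauses, and let
it contain exactly $j$ whole cables. Say that $F$ \emph{meets} a junction if it
contains one of its atoms. Then $F$ meets at most $j+1$ junctions. Its cable
clauses form at most $4(j+1)$ \emph{runs}, that is, maximal sets of consecutive
clauses of one cable. Thus $jL\le f\le5L(j+1)$.

The graph joining each clause of $F$ to its atoms and slots has $f+v(F)$
vertices and $kf$ edges. Each of its cycles traverses a whole cable, so deleting
$j$ edges leaves a forest. Hence $v(F)\ge(k-1)f+1-j$. Only junction clauses can
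have three atoms, so $s(F)\ge(k-2)f-(j+1)$. By the definition of $p$,
\begin{equation}\label{e:den}
 n^{v(F)}2^{s(F)}p^f\ge n^{1-j}\,2^{-(j+1)}\,\big((k-2)!\,\lambda\big)^f .
\end{equation}

\emph{Step 3: the numerator.} Starting from a first clause chosen below, order
$F$ so that each later clause $g$ shares a designated atom $x$ with an earlier
one. Place the clauses in this order. The image of $g$ contains the image of $x$
and differs from the image of the earlier clause. There are at most two such
clauses in $A$, so the step has at most $2\,k!$ options.

Call the step \emph{forced} if $g$ is a cable clause, both its atoms occur in
other clauses of $F$, and $x$ is not mapped to a junction atom of $A$. In a
forced step the image of $g$, if there is one, is determined and is a cable
clause of $A$. The second atom of $g$ must go to an atom lying in two clauses of
$A$, so it cannot go to a slot and is determined as well. Only the $(k-2)!$
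orders of the slots remain.

Every placement counted by $N(F)$ has $O(j+1)$ unforced steps. Indeed, $F$ has
at most $j+1$ junction clauses. Among its cable clauses, only the two extreme
ones of a run can have an atom occurring in no other clause of $F$. Finally, the
image of $F$ is a connected set of at most $5L(j+1)$ clauses of $A$. It contains
at most $5(j+1)$ whole cables and so meets at most $5j+6$ junctions, and each of
their atoms is the image of $x$ in at most two steps.

Let $\iota(F)$ be the number of possible images of the first clause. Choosing
uniformly among the options at every step produces each placement with
probability at least $1/\big(\iota(F)\,((k-2)!)^f\,2^{O(j+1)}\big)$. So $N(F)$
is at most this denominator. With~\eqref{e:den}, for a constant $C$,
\begin{equation}\label{e:w}
 \omega(F)\le\iota(F)\,C^{j+1}\,n^{j-1}\,\lambda^{-f}.
\end{equation}

We always have $\iota(F)\le|T|\le3tL$. Say that $F$ \emph{branches} if it has an
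atom lying in three of its clauses, or a clause with three atoms that all occur
in other clauses of $F$. In that case start from a clause containing that atom,
or from that clause. Its image must contain a junction atom of $A$, so
$\iota(F)\le5t$.

\emph{Step 4: summation.} We sum~\eqref{e:w} over three kinds of connected sets.
\begin{enumerate}
\item \emph{$j=0$ and $F$ does not branch.} The clauses of $F$ form a path that
meets at most one junction. There are $O(tL)$ such paths for each $f$. Their
total weight is
\[
 O\Big(\frac{(tL)^2}n\sum_{f\ge1}\lambda^{-f}\Big)
 =O\Big(\frac{t^2\ln^2n}{\eps^3n}\Big).
\]
\item \emph{$j=0$ and $F$ branches.} Then $F$ meets exactly one junction. It is
determined by that junction, by whether it contains the junction clause, and by
the lengths of the runs at the at most $r$ ports. The total weight is
\[
 O\Big(\frac{t^2}n\Big(\sum_{i\ge0}\lambda^{-i}\Big)^r\Big)
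 =O\Big(\frac{t^2}{\eps^rn}\Big).
\]
\item \emph{$j\ge1$.} The same data for $j+1$ junctions determine $F$, so there
are at most $(2t(L+1)^4)^{j+1}\le n^{6j}$ such sets. Also $\iota(F)\le n$ and
$\lambda^{-f}\le e^{-\eps jL/2}\le n^{-10j}$. The total weight is at most
$\sum_{j\ge1}C^{j+1}n^{-3j}=O(n^{-3})$.
\end{enumerate}
All three contributions are $O(\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cycles}]
Let $\theta_i$ be the probability that a trail of length $i$ starts at a given
atom $x$. For such a trail to exist, there must be a clause $c\in\R$ with $x$ in
its body, and a head atom $y$ of $c$ that starts a trail of length $i-1$ in
$\R\setminus\{c\}$. There are at most $\lambda/p$ pairs $(c,y)$, and each
defines an increasing event of probability at most $p\theta_{i-1}$. Put
$\bar\lambda=\lambda/(1-p)$, which is at most $1+2\eps$ for large $n$. By
Harris' inequality,
\[
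 \theta_i\le1-(1-p\theta_{i-1})^{\lambda/p}\le1-e^{-\bar\lambda\theta_{i-1}}
 \le\frac{\bar\lambda\theta_{i-1}}{1+\bar\lambda\theta_{i-1}/2}.
\]
Thus $1/\theta_i\ge1/(\bar\lambda\theta_{i-1})+1/2$. For
$h=\lceil1/\eps\rceil$ this gives $\theta_h\le2\bar\lambda^h/h=O(\eps)$. The
same argument applies to trails ending at $x$.

Consider a shortest cycle through $x$. If it is longer than $2h$, then $x$
starts one trail of length $h$ and ends another, and the two have no clause in
common. By the BK inequality this has probability $O(\eps^2)$. The expected
number of closed trails at $x$ of length at most $2h$ is at most
\[
 \sum_{\ell=1}^{2h}n^{\ell-1}(\lambda/n)^\ell=O(1/(\eps n))=O(\eps^2),
\]
since $\eps^3n\ge1$. Summing over $x$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:plant}]
(i) For every theory $\Pi$, summing over the placements occurring in $\Pi$ gives
$\Pr[\R^*=\Pi]=\Pr[\R=\Pi]\,X(\Pi)/\mu$. The distance is therefore
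$\frac12\Ex|X/\mu-1|$, which is $O(\eta^{1/2})$ by Lemma~\ref{l:embed}.

(ii) Fix $A$, and let $V$ be the image of all atoms and slots of $T$. As noted
above, $|V|^2=O(\eta n)$. For each single-head clause of $\R$, draw an arc from
its head to its least body atom. Let $Q\supseteq V$ be the set of atoms
reachable from $V$ along these arcs. We claim that, with probability
$1-O(\eta^{1/3})$,
\begin{itemize}
\item[(a)] no arc leads from $Q$ to $V$, and
\item[(b)] no clause of $\R$ has two head atoms in $Q$.
\end{itemize}
The expected number of arcs leaving an atom is
$p\binom{n-1}{k-1}\le\lambda/((k-1)2^{k-2})\le1/2$. The arcs of a simple path
come from distinct clauses, so the expected number of simple paths starting in
$V$, trivial ones included, is at most $2|V|$. Each is followed by an arc into
$V$ with probability at most $p|V|n^{k-2}=O(|V|/n)$. Hence (a) fails with
probability $O(\eta)$. Moreover, $|Q|\le|V|\eta^{-1/3}$ except with probability
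at most $2\eta^{1/3}$. The clauses with several head atoms are independent of
$Q$. Given such a $Q$, (b) therefore fails with probability
$O(|Q|^2/n)=O(\eta^{1/3})$. This proves the claim.

Let $S$ consist of $[n]\setminus Q$ and the images of the body slots, and let
$N\subseteq Y$. In $S\cup N$ all body slots are true and all head slots are
false. So the image of a clause of $T$ is true in $S\cup N$ exactly when that
clause is true in $N$. It remains to see that every clause of $\R$ is true in
$S\cup N$. If such a clause has no head atom in $S$, then its head lies in $Q$.
By (b) it is single-head, and by (a) its least body atom lies in $Q\setminus V$.
That atom is false in $S\cup N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:thin}]
A \emph{chain} of length $\ell$ is a clause $c_0$ together with a trail
$x_0,c_1,\dots,c_\ell,x_\ell$ that starts at an atom of $c_0$ and does not use
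$c_0$. For $i\ge1$, the atoms of $c_i$ other than $x_{i-1}$ and $x_i$ are its
\emph{side} atoms. The \emph{list} of the chain consists of the atoms of $c_0$,
with $x_0$ first, followed for each $i\ge1$ by $x_i$ and the side atoms of
$c_i$. Let $\nu$ be the number of entries that repeat an earlier entry, and
$\beta$ the number of side entries that lie in bodies.

\emph{If $\R'$ is not HEF, then it contains a chain with $\nu\ge2$.} Take a
clause $c_0$ and head atoms $a,b$ as in Lemma~\ref{l:crit}. Follow a shortest
path from $a$ to $b$ in $\G(\R'\setminus\{c_0\})$, with clauses
$c_1,\dots,c_i$. The entry $x_i=b$ is a repetition. If $b$ lies in the body of
one of these clauses, then it is a side atom there, which is a second
repetition. Otherwise continue along a shortest path from $b$ to $a$ in the same
graph, and stop at the first atom after $b$ that occurs in $c_0,\dots,c_i$. Each
clause added has a body atom that lies in none of the bodies of
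$c_1,\dots,c_i$, so it is new. The last atom is a second repetition.

Put $\ell_0=\lceil\ln^2n\rceil$. It suffices to show that whp $\R'$ contains no
chain of length $\ell_0$, and no shorter chain with $\nu\ge2$.

The expected number of clauses with a given head atom is at most
$2\lambda/(k-1)$. By~\eqref{e:lambda}, we can fix $q$ with
$1-e^{-2\lambda/(k-1)}<q<1$ and
\[
 \rho:=\lambda\big((1+q)/2\big)^{k-2}<1 .
\]
For large $n$, a given atom lies in some head of $\R$ with probability at most
$q$.

Condition on $\R$ containing a given chain of length $\ell\le\ell_0$. Consider
the side atoms that lie in bodies and occur only once in the list. Their number
$u$ is at least $\beta-2\nu$. For the chain to lie in $\R'$, each of them must
be in the head of a clause outside the chain. Let $K$ be the number of clauses
of $\R$ outside the chain that contain at least two of these atoms. It is
binomial with mean $O(\ell_0^2/n)$, and these clauses cover at most $kK$ of the
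atoms. The remaining clauses cover the atoms independently of one another. So,
for large $n$, the chain lies in $\R'$ with conditional probability at most
\[
 q^u\,\Ex[q^{-kK}]\le2q^{\beta-2\nu}.
\]

A chain of length $\ell$ is specified by its list and by a choice of head or
body for each atom of $c_0$ and each side entry. There are
$n^{k+(k-1)\ell}\,2^{k+(k-2)\ell}$ specifications, valid or not, and each chain
has at least $((k-2)!)^\ell$ of them. A chain lies in $\R$ with probability
$p^{\ell+1}$. The expected number of chains of length $\ell$ in $\R'$ is
therefore at most
\[
 O(n)\,\lambda^\ell\,\Ex^*[q^{\beta-2\nu}],
\]
where $\Ex^*$ averages uniformly over all specifications. The same bound, with
the factor $\mathbf 1_{\nu\ge2}$ inserted, holds for the chains with $\nu\ge2$.

Under $\Ex^*$ the variables $\beta$ and $\nu$ are independent, and
$\lambda^\ell\,\Ex^*[q^\beta]=\rho^\ell$. The variable $\nu$ is stochastically
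dominated by a binomial with $k(\ell+1)$ trials and success probability
$k(\ell+1)/n$. Hence $\Ex^*[q^{-2\nu}]=O(1)$ and
$\Ex^*[q^{-2\nu}\mathbf 1_{\nu\ge2}]=O(\ell^4/n^2)$. The expected number of
chains to be excluded is thus
\[
 O(n\rho^{\ell_0})+O\Big(\frac1n\sum_{\ell\ge1}\ell^4\rho^\ell\Big)=o(1).
 \qedhere
\]
\end{proof}

\end{document}
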